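# Rank-1 Matrix Completion with Extra Samples: How Small Must the Random Initialization Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) from a small random point completes a symmetric rank-1 $n\times n$ matrix in logarithmically many iterations when each row has about $d=\mathrm{poly}(\log n)$ uniformly sampled entries. Kim and Chung, who proved this, also found that more samples permit a larger initialization. We determine what remains true when an adversary reveals $m$ further correct entries. If $m\ll d^2$, a polynomially small initialization still suffices. If $m\gg d^2$, GD still converges from a sufficiently small initialization, but the size needed in the worst case is $\exp(-e^{(1+o(1))\Phi})$, where $\Phi=\log\bar m\,\log(n^2/\bar m)/(4\log d)$ and $\bar m=\min\{m,n\}$. Thus polylogarithmically many extra entries can push the threshold below $e^{-n}$. With $2n$ or more extra entries, tuning the initialization anywhere up to the size of the ground truth cannot give polynomial time. The optimal worst-case iteration count is then $\exp((\frac14+o(1))\log^2n/\log d)$.

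## 1 Introduction

Matrix completion asks for a low-rank matrix given a few of its entries. Nuclear norm minimization solves it from a random sample [2], but running GD on a factorized quadratic loss is much cheaper. Without regularization, GD was first shown to converge from a spectral initialization [3]. Kim and Chung [1] proved that a small random initialization is enough in the symmetric rank-1 case, and Ma and Fattahi [4] treated general rank.

The guarantee of [1] improves with the data. It allows initializations from $n^{-10}$ up to roughly $p^{1/4}$ times the size of the ground truth, where $p$ is the sampling probability. However, it requires all samples to be uniform. An extra correct entry never hurts the convex program, wherever it is placed. This leads to the following question.

<p align="center"><i>How small must the initialization be if GD is also given m arbitrary correct entries?</i></p>

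We answer it with matching upper and lower bounds. The rank-1 case is special because the Perron–Frobenius theorem ensures that some initialization size always works. This size is polynomial until $m$ reaches the order of $(np)^2$. It then drops to $\exp(-n^{1+o(1)})$ and keeps decreasing until $m$ reaches the order of $n$, which is still a vanishing fraction of the sample. The hard instances are noiseless and perfectly incoherent.

**Related Works** Our observation model is the semi-random model of Cheng and Ge [6], with a budget on the adversary. They exhibit spurious local minima and propose reweighting the entries, an approach developed further in [7]. Yalçın et al. [8] design patterns on which randomly initialized gradient flow fails, and they show that added observations can create spurious minima. In the other direction, Ma et al. [9] prove convergence on connected non-bipartite patterns when the ground truth and the iterates are positive. Lemma 5.3 adapts their positive-orthant approach. To our knowledge, no earlier work determines the required initialization size, the critical number of extra entries, or the iteration complexity of vanilla GD in the semi-random model.

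We use several other known ideas. Early GD iterations act as a power method [5, 1], and small planted cliques disturb spectral methods [10]. Two cliques joined by a path are the basic example of a small adjacency gap [11, 12]. Bounding such a gap by eigenvectors of the separate wells is standard in the theory of tunneling [13]. Here the wells must be placed inside a given random graph and tuned without the help of symmetry, and the nonlinear iteration must then be followed for all time.

**Notations** We write $\|x\pm y\|=\min\{\|x+y\|,\|x-y\|\}$. The indicator vector of a set $K$ is $\mathbf 1_K$, the entrywise product is $\circ$, and the spectral norm of a matrix is $\|\cdot\|$. Inequalities between vectors or matrices are entrywise, except for $\succeq$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the fixed parameters $\kappa,\varepsilon$ below. All $o(1)$ terms are uniform in the coordinate, the time, the step size and the initialization size.

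## 2 Problem Formulation

The ground truth is $x^\star x^{\star\top}$, where $1\le|x_i^\star|\le\kappa$ for a constant $\kappa$. Let $G$ be a symmetric matrix with independent Bernoulli($p$) entries on and above the diagonal. We assume throughout that
$$\log^{22}n\le d:=np\le n^{o(1)},$$
where the lower bound is the sampling rate of [1].

An *$m$-extension* of $G$ is a symmetric 0/1 matrix $A\ge G$ with at most $m$ additional ones. We regard $A$ as a graph, possibly with loops, and write $\Delta$ for its largest row sum. The entries marked by $A$ are observed without noise, and the loss is
$$f(x)=\frac14\sum_{i,j}A_{ij}(x_ix_j-x_i^\star x_j^\star)^2 .$$

GD starts from $x^0=\beta g$, where $g\sim\mathcal N(0,I)$ is independent of $A$ and $x^\star$. With step size $h$ and $W=A\circ x^\star x^{\star\top}$, its update is
$$x_i^{t+1}=(1-hS_i^t)\,x_i^t+h(Wx^t)_i,\qquad S_i^t=\sum_jA_{ij}(x_j^t)^2. \tag{1}$$
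The Hessian is $\nabla^2f=\mathrm{diag}(S)+2A\circ xx^\top-W$. Flipping the same coordinates of $x$ and $x^\star$ preserves (1) and the law of $g$, so in the proofs we take $x^\star>0$.

For $x^\star\in\{\pm1\}^n$, the parameters of [1] are $\beta_0/\sqrt{\lambda^\star}=\beta$ and $\eta\lambda^\star=hd$, and their step size condition is $hd<0.1$. Accordingly, we call $h$ *admissible* if $h\Delta\le0.1$. A condition of this kind is needed, since $\|\nabla^2f(x^\star)\|\ge\Delta$ makes $x^\star$ unstable when $h\Delta>2$.

## 3 Main Results

Set
$$\bar m=\min\{m,n\},\qquad \Phi=\frac{\log\bar m\,\log(n^2/\bar m)}{4\log d},$$
and fix a small $\varepsilon>0$. The first result is the lower bound.

**Theorem 3.1.** *Suppose that $m/d^2\to\infty$. With probability $1-o(1)$, the pattern $G$ has an $m$-extension with the following property. For every $x^\star\in\{\pm1\}^n$, every admissible $h$, and every $\beta$ with*
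$$\exp\big(-e^{(1-\varepsilon)\Phi}\big)\le\beta\le n^{-2}, \tag{2}$$
*with probability at least $1-\varepsilon$ over $g$, GD converges to a spurious strict local minimum and*
$$\|x^t\pm x^\star\|_\infty\ge1\quad\text{for all }t\ge0. \tag{3}$$
*If $m\ge2n$, there is also an $m$-extension for which conclusion (3) holds with $n^{-2}$ replaced by $1$ in (2).*

The second result shows that no adversary can do better.

**Theorem 3.2.** *With probability $1-o(1)$ over $G$, the following holds for every $m$-extension, every $x^\star$, and every $h\le h_0:=(64\kappa^4\Delta^2\log n)^{-1}$. Suppose that either*

*(a) $m=o(d^2)$ and $\beta\le n^{-9}$, or*

*(b) $m\ge d^2$ and $\beta\le\exp(-e^{(1+\varepsilon)\Phi})$.*

*Then, with probability at least $1-2/n$ over $g$, we have $\|x^t\pm x^\star\|_2\le\delta$ for all $\delta\in(0,1)$ and all*
$$t\ge Ch^{-1}\big(\log(1/\beta)+(\Delta\log n)^5\log(n/\delta)\big).$$

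Together they determine the iteration complexity against an unrestricted adversary.

**Corollary 3.3.** *Let $m\ge2n$ and $T_\pm=\exp\big((\frac14\pm\varepsilon)\log^2n/\log d\big)$. With probability $1-o(1)$ over $G$, both statements hold.*

1. *On every $m$-extension, suitable $h$ and $\beta$ give $\|x^t\pm x^\star\|_2\le1/n$ for all $t\ge T_+$, with probability at least $1-2/n$.*
2. *On some $m$-extension, every $x^\star\in\{\pm1\}^n$, every admissible $h$ and every $\beta\le1$ give $\|x^t\pm x^\star\|_\infty\ge1/2$ for all $t\le T_-$, with probability at least $1-\varepsilon$.*

*Proof.* Here $\Phi=\log^2n/(4\log d)$, so polynomial factors are $e^{o(\Phi)}$. The first statement follows from Theorem 3.2(b) with $h=h_0$ and the largest allowed $\beta$. Theorem 3.1 gives the second unless $\log(1/\beta)>e^{(1-\varepsilon)\Phi}\ge T_-$. In that case, on the event $\|g\|_\infty\le\log n$, induction in (1) gives $\|x^t\|_\infty\le1.1^t\beta\log n\le1/2$ for $t\le T_-$. ∎

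**Initialization Size** For $h\le h_0$, the threshold below which all initialization sizes succeed on all $m$-extensions is as follows.

| Extra entries | Threshold for $\beta$ |
|---|---|
| $m=o(d^2)$ | at least $n^{-9}$ |
| $m=d^{2c+o(1)}\gg d^2$, with $c\ge1$ fixed | $\exp(-n^{c+o(1)})$ |
| $m\ge n$ | $\exp\big(-n^{(1/4+o(1))\log n/\log d}\big)$ |

For example, if $d=\log^{22}n$, then $\log^{45}n$ extra entries defeat every $\beta\in[e^{-n},n^{-2}]$. This range includes the sizes $[n^{-10},n^{-2}]$, which succeed by [1] before the entries are added.

**Convergence Time** The count in Corollary 3.3 is superpolynomial throughout our range of $d$. For polylogarithmic $d$ it is $n^{\Theta(\log n/\log\log n)}$, compared with $O(\log n)$ under uniform sampling.

**Estimation Error** Statement (3) rules out the entrywise and exact recovery obtained in [1]. It does not rule out correlation with $x^\star$. The spurious minimum in Theorem 3.1 has wrong signs on $O(\sqrt{\bar m})$ coordinates.

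## 4 Linear Regime and Proof Sketch

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W$, and put
$$\rho=1+h\lambda_1,\qquad\gamma=\min\{1,\,1-\lambda_2/\lambda_1\}.$$
Near the origin, GD is close to a power iteration.

**Lemma 4.1.** *Let $h\lambda_1\le1$ and $R_t=\rho^t\|x^0\|_2$. If $hR_t^2\le1$, then $\|x^t\|_2\le R_t$ and $\|x^t-(I+hW)^tx^0\|_2\le R_t^3/\lambda_1$.*

*Proof.* Since $W\ge0$, we have $\|W\|=\lambda_1$. Also $0\le S_i^s\le\|x^s\|_2^2$. By induction, $I+hW-h\,\mathrm{diag}(S^s)$ has norm at most $\rho$ for $s<t$, which proves the first bound. The accumulated nonlinear error is at most $\sum_{s<t}\rho^{t-1-s}hR_s^3\le hR_t^3/(\rho^2-1)$. ∎

The top eigenvector of $W$ has the signs of $x^\star$, whatever the adversary does. It dominates the iterate before the linear regime ends if $\log(1/\beta)$ is somewhat larger than $1/\gamma$. Once all signs are correct, GD converges. The upper bound therefore depends on how small extra entries can make $\gamma$.

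Cliques of size $k\gg d$ create eigenvalues near $k$, and they can be placed at mutual distance $L\approx\log(n/k)/\log d$. Their interaction is then about $k^{-L}$. Maximizing $L\log k$ subject to $k^2\lesssim m$ gives $\Phi$. If their eigenvalues also agree to accuracy $k^{-L}$, the cliques grow together and keep their independent random signs.

From now on, we fix a graph $G$ with the properties in Lemma A.1, which hold with probability $1-o(1)$. The lemmas of the next two sections are proved in the appendix.

## 5 Below the Threshold: Convergence

We first bound the gap of every extension.

**Lemma 5.1.** *If $m=o(d^2)$, then $\gamma=1-o(1)$ and $\lambda_1=O(d)$. If $m\ge d^2$, then $\gamma\ge e^{-(1+o(1))\Phi}$.*

By Lemma A.1, the diameter of $A$ is at most $D=\log n/\log(d/4)+2$. Put $\zeta=\frac14n^{-5/2}\lambda_1^{-D}$. In Phase I, GD finds the signs.

**Lemma 5.2.** *Let $h\le h_0$ and $\beta\le\zeta^{5/(2\gamma)}$. With probability at least $1-2/n$, there is a time $t_0\lesssim h^{-1}\log(1/\beta)$ at which one of $\pm x^{t_0}$ lies in $[\zeta^2,\zeta]^n$.*

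This iterate can be highly localized. In Phase II, it spreads over the graph before any entry becomes too large.

**Lemma 5.3.** *Let $h\le h_0$ and $x^{t_0}\in[\zeta^2,\zeta]^n$. Then $\|x^t-x^\star\|_2\le\delta$ whenever $t-t_0\ge Ch^{-1}\big(\log(1/\zeta)+(\Delta\log n)^5\log(n/\delta)\big)$.*

**Proof of Theorem 3.2** In case (a), Lemma 5.1 gives $\zeta=n^{-7/2-o(1)}$, so $\zeta^{5/(2\gamma)}\ge n^{-9}$. In case (b), we have $\log(1/\zeta)=O(\log^2n)$, so $\gamma^{-1}\log(1/\zeta)\le e^{(1+o(1))\Phi}$. Lemmas 5.2 and 5.3 apply in both cases. ∎

## 6 Above the Threshold: Competing Cliques

Here $x^\star=\mathbf 1$, so $W$ is the observation pattern itself. Fix an odd $r$ with $2^{1-r}\le\varepsilon/3$. Let $k$ be the largest even integer not exceeding $\min\{\sqrt{\bar m/(2r)},\sqrt n/\log^4n\}$, and let
$$L=\Big\lfloor\frac{\log(n/(kd))}{\log(2d)}\Big\rfloor .$$
Then $k/d\to\infty$, $L\to\infty$, $L\le\log n$ and $k^L=e^{(1+o(1))\Phi}$.

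**Construction** A *gadget* starts from a loopless clique on $k$ vertices. Some of its edges, called *switches*, may be present or absent. The edges of one perfect matching in the clique are the switches of order $0$. To each clique vertex, and for each order $\ell=1,\dots,L$, we attach $L$ copies of the following structure on new vertices.

- If $\ell=2j+1$, it is a path of length $j$ with a switch from its tip to one more vertex.
- If $\ell=2j$, it is two paths of length $j$ with a switch between their tips.

Let $|i|$ be the distance from vertex $i$ to the clique when all switches are present. A switch $\{i,j\}$ then has order $|i|+|j|$. A clique vertex has at most $2L^2$ gadget neighbors outside the clique, and every other vertex has at most two gadget neighbors.

We use $r$ gadgets, with cliques $K_a$, vertex sets $U_a$ and adjacency matrices $H_a$. Write $K=\bigcup_aK_a$, $U=\bigcup_aU_a$, $H=\sum_aH_a$ and $e_a=\mathbf 1_{K_a}/\sqrt k$. The matrix $H$ has at most $2rk^2\le\bar m$ ones, and $N:=|U|\le rkL^3\le\min\{k^2,\sqrt n\}$.

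Let $E$ be $G$ with its top eigencomponent removed. The next lemma places the gadgets in $G$.

**Lemma 6.1.** *Let $\Gamma=\sum_{\ell\ge1}(G/(k-2))^\ell$ and $\tau=(k-2)^{-L}$. There is a set $U$ of $N$ loopless vertices such that*
$$\Gamma_{ij}\le\tau\quad(i\ne j\in U),\qquad\sum_{j\in U}|(E^\ell)_{ij}|\le d^{0.6\ell}\quad(i\in[n],\ \ell\ge1). \tag{4}$$

In particular, the vertices of $U$ are at mutual distance at least $L$ in $G$. Hence $A=G+H$ is an $m$-extension. In $A$, each vertex outside $K$ has at most one neighbor in $K$ and at most two in $U$, and no edge joins two different cliques.

For $m\ge2n$ we also use a second extension $A'$. It is obtained by deleting the loops of $G$, carrying out the same construction, and adding $I$.

**Lemma 6.2.** *The switches can be set so that $A$ satisfies $\lambda_1-\lambda_r\le k^{6-L}$ and $\lambda_1=(1+o(1))k$. Its other $n-r$ eigenvalues lie in $[-3d,3d]$, and the projector $\Pi$ onto its top $r$ eigenvectors satisfies $\|\Pi-\sum_ae_ae_a^\top\|=o(1)$. The same holds for $A'$.*

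**Dynamics on a Clique** Both patterns have $k\le\Delta\le k+3d$, so $\theta:=hk\le0.1$. Fix a clique $K_a$. Let $\alpha$, $\sigma^2$ and $M$ be the mean, the mean square and the largest absolute value of the iterate on it. A row indexed by $i\in K_a$ differs from $\mathbf 1_{K_a}$ in at most $3d$ places. Writing $+$ for the next iterate, we obtain
$$x_i^+=(1-\theta\sigma^2)x_i+\theta\alpha+\theta\pi_i,\qquad|\pi_i|\le\frac{3d}k\big(\|x\|_\infty+\|x\|_\infty^3\big). \tag{5}$$
This is a perturbation of the fully observed iteration studied in [1].

For $0<\alpha_0\le1/4$ and $M_0\ge0$, call the clique *$(\alpha_0,M_0)$-trapped with sign $s$* if
$$\sigma\le2,\qquad s\alpha\ge\alpha_0\max\{1,2\sigma\},\qquad M\le M_0+2s\alpha .$$

**Lemma 6.3.** *A step of (5) with $\max_i|\pi_i|\le\alpha_0/4$ preserves this property.*

The variables $\xi_a=\langle e_a,g\rangle$ are independent standard Gaussians. Let $s_a$ be their signs. Let $\mathcal E$ be the event that the signs are not all equal and that, for every $a$,
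$$c_1\le|\xi_a|\le\frac1{c_1},\qquad\sum_{i\in K_a}g_i^2\le4k,\qquad\|g\|_\infty\le\log n,\qquad\Big\|\Pi g-\sum_b\xi_be_b\Big\|_2=o(1).$$
The matrix $\Pi-\sum_ae_ae_a^\top$ has rank at most $2r$, so its Frobenius norm is $o(1)$. Therefore $\mathbb P(\mathcal E)\ge1-\varepsilon$ for a small constant $c_1$ and a suitable $o(1)$ term. On this event, every clique becomes trapped with its initial sign.

**Lemma 6.4.** *The following hold on $\mathcal E$.*

*(a) For either pattern and $\exp(-k^{L-7})\le\beta\le n^{-2}$, there is a time $t_1$ at which every $K_a$ is $(\alpha_0,2)$-trapped with sign $s_a$, where $\alpha_0$ is a constant. Moreover, $\rho^{t_1}\le\beta^{-2}$, and $\|x^t\|_\infty\le2\rho^{(t-t_1)/3}$ for $t\le t_1$.*

*(b) For $A'$ and $n^{-2}\le\beta\le1$, there is a time $t_1$ at which every $K_a$ is $(k^{-2/3},\log n)$-trapped with sign $s_a$.*

*In both cases $hS_i^t\le1$ for all $i$ and all $t<t_1$.*

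Large entries outside the cliques could still break the trap. The last lemma excludes this.

**Lemma 6.5.** *In the setting of Lemma 6.4, the mean of $x^t$ on $K_a$ has sign $s_a$ for all $a$ and all $t\ge t_1$. For the pattern $A$, GD converges to a spurious strict local minimum.*

**Proof of Theorem 3.1** We have $k^{L-7}\ge e^{(1-\varepsilon)\Phi}$, so Lemmas 6.4 and 6.5 cover the stated ranges of $\beta$. On $\mathcal E$, the iterate has entries of both signs for all $t\ge t_1$. Before $t_1$, each update multiplies the iterate by a nonnegative matrix, so the earlier iterates must also have entries of both signs. Any such vector satisfies $\|x\pm\mathbf 1\|_\infty\ge1$. ∎

## 7 Discussion

In rank one, the convergence of GD from a sufficiently small initialization survives any number of extra correct entries. The polynomial initialization size and the logarithmic convergence time of [1] do not, and Theorems 3.1 and 3.2 quantify the loss up to a factor $1+o(1)$ in $\Phi$.

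Three questions remain open. For $m<2n$, our lower bound does not cover $\beta>n^{-2}$. It thus locates the threshold for small initialization without excluding a separate range of larger sizes that succeed. Our adversary inspects $G$, and one that must choose its entries in advance may be much weaker. Finally, we do not know whether superpolynomial time can be necessary even for a constant correlation with $x^\star$.

## A Spectral Analysis

**Lemma A.1.** *With probability $1-o(1)$, the following hold.*

*(i) All row sums of $G$ are $d+O(\sqrt{d\log n})$, there are at most $2d$ loops, and $\|G-p\mathbf 1\mathbf 1^\top\|\lesssim\sqrt{d\log n}$.*

*(ii) Write $G=\frac\Lambda nvv^\top+E$, where $\Lambda$ is the top eigenvalue and $v$ is the Perron vector with $\|v\|_2^2=n$. Then $\Lambda=(1+o(1))d$, $v_i=1+o(1)$ and $\|E\|\lesssim\sqrt{d\log n}$.*

*(iii) For every $s\ge1$, any two vertex sets of size $s$ are within distance $D_s=\log(n/s)/\log(d/4)+2$.*

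*These properties persist when the loops are deleted.*

*Proof.* Part (i) follows from the Chernoff and matrix Bernstein inequalities. Its last bound is [1, Lemma A.1] for the all-ones matrix.

Weyl's inequality then gives the bounds on $\Lambda$ and $E$. For $v$ we argue as in [14]. With $\ell=\lceil\log n\rceil$, every entry of $G^\ell\mathbf 1$ is $(1+o(1))d^\ell$, while $\|E^\ell\mathbf 1\|_2=o(d^\ell)$. The difference of these two vectors is a multiple of $v$, which proves (ii).

For (iii), a set $P$ with $|P|\le n/d$ has at least $d|P|/4$ neighbors except with probability $e^{-d|P|/16}$. By a union bound, this holds for all such sets. Hence the ball of radius $j=\lceil\log(n/s)/\log(d/4)\rceil$ about any set of size $s$ has at least $n/8$ vertices.

Now fix disjoint sets $P,Q$ of size $s$. The ball of radius $j$ about $P$ in $G-Q$ is independent of the edges at $Q$. The probability that it has at least $n/8$ vertices and no edge to $Q$ is at most $e^{-ds/8}$. A union bound over $s$ and the at most $n^{2s}$ pairs excludes this event. If $P$ and $Q$ were at distance greater than $j+1$, that ball would equal the ball in $G$, and the excluded event would occur.

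Deleting loops preserves distances and (i), and (ii) was derived from (i) alone. ∎

**Proof of Lemma 5.1** We have $\|W-px^\star x^{\star\top}\|\le\kappa^2(\|G-p\mathbf 1\mathbf 1^\top\|+\sqrt m)$. This is $o(d)$ when $m=o(d^2)$, which proves the first claim.

Let $m\ge d^2$. We may assume $\gamma\le1/4$. By continuity, the span of the top two eigenvectors contains a unit vector $\psi=\psi_+-\psi_-$ whose positive and negative parts both have squared norm $1/2$. Then
$$\tfrac34\lambda_1\le\psi^\top W\psi\le\psi_+^\top W\psi_++\psi_-^\top W\psi_- .$$
Each term on the right is at most $\lambda_1/2$, so each is at least $\lambda_1/4$. Since $W_{ij}\le\kappa^2$, it follows that $\|\psi_\pm\|_1\ge2\sqrt s$, where $s=\lfloor\lambda_1/(16\kappa^2)\rfloor\gtrsim d$.

Sort the coordinates by decreasing $\psi_+$ and cut them into blocks of size $s$, the last possibly shorter. The first block has sum at most $\sqrt s$. The minimum on any full block is at least $1/s$ times the sum on the next block. Thus the minima on the full blocks add up to at least $s^{-1/2}$. Do the same for $\psi_-$.

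By Lemma A.1(iii), each full block for $\psi_+$ and each full block for $\psi_-$ contain vertices $i,j$ with $(W^\ell)_{ij}\ge1$ for some $\ell\le D_s$. Consequently,
$$\sum_{\ell\le D_s}\psi_+^\top W^\ell\psi_-\ge\frac1s .$$
On the other hand,
$$4\psi_+^\top W^\ell\psi_-=|\psi|^\top W^\ell|\psi|-\psi^\top W^\ell\psi\le\lambda_1^\ell-\lambda_2^\ell\le\ell\gamma\lambda_1^\ell .$$
Hence $1/\gamma\le sD_s^2\lambda_1^{D_s}$.

The bound $\lambda_1\le\kappa^2\min\{n,2d+\sqrt m\}$ gives $s\le\min\{n,\sqrt m\}$. Since $\log\lambda_1=(1+o(1))\log s$, we obtain
$$\log\frac1\gamma\le(1+o(1))\frac{\log s\,\log(n/s)}{\log d}+O(\log\bar m).$$
Over $s\le\sqrt m$, the fraction is largest at $s=\sqrt{\bar m}$, where it equals $\Phi$. Finally, $\log\bar m=o(\Phi)$ because $d=n^{o(1)}$. ∎

## B Convergence

**Proof of Lemma 5.2** Let $w$ be the unit Perron vector of $W$. Along every edge $\lambda_1w_i\ge w_j$, so $\min_iw_i\ge n^{-1/2}\lambda_1^{-D}$. With probability at least $1-2/n$, we have $|\langle w,g\rangle|\ge1/n$ and $\|g\|_2\le n$. By symmetry, assume $\langle w,g\rangle>0$.

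Let $t_0$ be the last time with $R_t\le\zeta$. Since $\rho\le65/64$, we have $\rho n\le\zeta^{-0.4}$, and therefore
$$\frac1\beta\ge\rho^{t_0}\ge\frac\zeta{\rho n\beta}\ge\zeta^{-1.1/\gamma}.$$
The $w$-component of $(I+hW)^{t_0}x^0$ has all entries at least $4\zeta R_{t_0}$. The other eigenvalues of $I+hW$ lie in $[0,\rho^{1-\gamma/1.1}]$, so the orthogonal component has norm at most $\zeta R_{t_0}$. By Lemma 4.1, the nonlinear error is also at most $\zeta R_{t_0}$. Thus $\zeta^2\le2\zeta R_{t_0}\le x_i^{t_0}\le\zeta$. ∎

**Proof of Lemma 5.3** Put $y_i=x_i/x_i^\star$, $B=2\kappa\sqrt{\Delta\log n}$ and $b=1/(2B)$. The update is $y_i^+=\Psi_i(y_i)$, where
$$\Psi_i(u)=u+h\sum_jA_{ij}(x_j^\star)^2y_j(1-uy_j) \tag{6}$$
and the current vector $y$ is held fixed. The map $\Psi_i$ is increasing when $0<y\le2B$, and in this range positivity is preserved.

While $\max y\le1/2$, each step multiplies $\min y$ by at least $1+h/2$ and raises no entry by more than $1/2$. So after $O(h^{-1}\log(1/\zeta))$ steps we have $\max y\in(1/2,1]$.

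Consider the next $\lfloor D\rfloor\lceil2/h\rceil\le3h^{-1}\log n$ steps. Since $y_j(1-uy_j)\le1/(4u)$, an upper bound $u\ge B/2$ on the entries grows by at most $h\kappa^2\Delta/(2B)$ per step. The total growth is at most $3B/8$, so $y\le B$ throughout.

During these steps, an entry that has reached $b$ stays at least $b$. An entry below $b$ that has such a neighbor gains at least $hb/2$ per step. The level $b$ therefore crosses one edge every $\lceil2/h\rceil$ steps, and at the end $y\in[b,1/b]^n$. This box is invariant, because on it $\Psi_i(b)\ge b$ and $\Psi_i(1/b)\le1/b$.

In the box, put $u_i=\log y_i$. For $z\ge b^2$ we have $|z-1|\ge b^2|\log z|$ and $z(z-1)\log z\ge b^2(z-1)^2$. Lemma A.1 gives
$$\sum_{i,j}A_{ij}(u_i+u_j)^2\ge\sum_{i,j}G_{ij}(u_i+u_j)^2\ge2\|u\|_2^2 .$$
Taking $z=y_iy_j$, we get $f\ge b^4\|u\|_2^2/2$ and
$$\langle\nabla f,x\circ u\rangle=\frac12\sum_{i,j}A_{ij}(x_i^\star x_j^\star)^2\,y_iy_j(y_iy_j-1)\log(y_iy_j)\ge2b^2f .$$
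As $\|x\circ u\|_2\le\kappa\|u\|_2/b$, these imply $\|\nabla f\|_2^2\ge2b^{10}f/\kappa^2$.

On the box we also have $\|\nabla^2f\|\le13\kappa^2\Delta B^2\le1/h$. Each step therefore multiplies $f$ by at most $1-hb^{10}/\kappa^2$. The lemma follows from $f\le n^{O(1)}$ and $\|x-x^\star\|_2\le\kappa\|u\|_2/b$. ∎

## C Placement and Tuning

**Proof of Lemma 6.1** Say that $i$ excludes $j$ if $j=i$ or $\Gamma_{ij}>\tau$. At most $(2d)^L$ vertices lie within distance $L-1$ of $i$. The sum of $\Gamma_{ij}$ over the remaining $j$ is at most
$$\sum_{\ell\ge L}\Big(\frac{2d}{k-2}\Big)^\ell\le2(2d)^L\tau .$$
So $N$ vertices exclude at most $3N(2d)^L\le3rL^3n/d=o(n)$ vertices in total. Choose the vertices of $U$ successively, each uniformly among the loopless vertices not yet excluded. There are always at least $n/2$ choices, and the first part of (4) holds.

Let $F_{ij}=\sum_{\ell\ge1}|(E^\ell)_{ij}|/(2\|E\|)^\ell$. Each row of $F$ has $\ell_2$-norm at most $1$, so its entries are at most $1$ and their sum is at most $\sqrt n$. Given the earlier choices, the next vertex $j$ therefore satisfies $\mathbb E\,e^{F_{ij}}\le1+4/\sqrt n$. Since $N\le\sqrt n$, we get $\mathbb E\exp(\sum_{j\in U}F_{ij})\le e^4$.

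By Markov's inequality and a union bound, some outcome has $\sum_{j\in U}F_{ij}\le2\log n$ for all $i$. The second part of (4) follows because $2\log n\,(2\|E\|)^\ell\le d^{0.6\ell}$. ∎

**Proof of Lemma 6.2** *Step 1: one gadget.* Fix $a$ and any setting of its switches. Let $\lambda\ge k-2$ and $\psi$ be the top eigenvalue and the unit Perron vector of $G+H_a$. Then
$$\lambda\psi=\sum_{\ell\ge0}(G/\lambda)^\ell H_a\psi\le(I+\Gamma)H_a\psi. \tag{7}$$
Put $\chi=k-4$ and $\bar\psi=\max_{i\in U_a}\chi^{|i|}\psi_i$, so that $H_a\psi\le k\bar\psi\mathbf 1$.

Let $i\in U_a$. As $i$ has no loop, $\Gamma_{ii}\le\sum_{\ell\ge2}(2d)^{\ell-1}/(k-2)^\ell=o(1/k)$. The off-diagonal entries of $\Gamma$ contribute at most $\tau Nk\bar\psi$ to row $i$ of (7). This is $o(\chi^{-|i|}\bar\psi)$, since $|i|\le(L+1)/2$.

If $|i|\ge1$, then $i$ has at most one gadget neighbor of depth $|i|-1$ and at most one of depth at least $|i|$. So (7) gives
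$$\lambda\chi^{|i|}\psi_i\le(\chi+1+o(1))\bar\psi<\lambda\bar\psi .$$
The maximum $\bar\psi$ is thus attained in $K_a$. For $i\in K_a$, (7) gives
$$\lambda\psi_i=\sum_{j\in K_a}(H_a)_{ij}\psi_j+o(\bar\psi). \tag{8}$$

At the maximizer, (8) shows that $\lambda\le k-1+o(1)$, and that $\lambda=k-2+o(1)$ if all switches are absent. It also shows that $\sum_{j\in K_a}\psi_j\ge(k-3)\bar\psi$. Applying (8) at the other clique vertices yields $\psi_i=(1+o(1))\bar\psi$ on $K_a$, and hence $k\bar\psi^2\le1+o(1)$. Conversely,
$$\lambda-2d\le\|(\lambda I-G)\psi\|_2=\|H_a\psi\|_2\le\bar\psi\sqrt{k^3+4N}.$$
Therefore $\bar\psi=(1+o(1))k^{-1/2}$, and
$$\|\psi-e_a\|_2=o(1),\qquad\psi_i\lesssim k^{-1/2-|i|}\quad(i\in U_a). \tag{9}$$
If the path from $i$ to the clique is present, then also $\psi_i\gtrsim k^{-1/2-|i|}$, because $\lambda\psi_i\ge\psi_j$ along edges.

*Step 2: tuning.* Suppose that inserting a switch $\{i,j\}$ of order $\ell$, with $|i|\le|j|$, changes $(\lambda,\psi)$ to $(\lambda',\psi')$. Then
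$$(\lambda'-\lambda)\langle\psi,\psi'\rangle=\psi_i\psi_j'+\psi_j\psi_i' .$$
By Step 1, the inner product is $1-o(1)$, both products are $O(k^{-1-\ell})$, and the first is $\gtrsim k^{-1-\ell}$. So $\lambda'-\lambda\asymp k^{-1-\ell}$, uniformly in $\ell$ and in the other switches.

Start with all switches absent. Let $\lambda_*$ be the largest of the $r$ top eigenvalues, so that each gadget falls short of $\lambda_*$ by $o(1)$. In each gadget, treat the orders $0,1,\dots,L$ in turn, inserting switches until the next one would overshoot $\lambda_*$.

We claim that the deficit after order $\ell$ is $O(k^{-1-\ell})$. It suffices to show that some switch of that order is refused. The switches of order $0$ would together add $\gtrsim1$, which exceeds the initial deficit. Those of order $\ell\ge1$ would together add $\gtrsim Lk^{-\ell}$, which exceeds the deficit $O(k^{-\ell})$ left by the previous order. This proves the claim.

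*Step 3: all gadgets.* Let $\psi_a$ be the final Perron vector of $G+H_a$. By (7), its entries on $U\setminus U_a$ are at most $\tau N$. Since $\|H-H_a\|\le2k$,
$$\|(A-\lambda_*I)\psi_a\|_2\le O(k^{-1-L})+2k\tau N^{3/2}\le k^{5-L}.$$
The absolute row sums of $A-k\sum_ae_ae_a^\top$ are at most $3d$. The Weyl and Davis–Kahan theorems therefore give all the claims except the bound on $\lambda_1-\lambda_r$.

By (9), the vectors $\Pi\psi_a$ form a basis of the range of $\Pi$ with Gram matrix $I+o(1)$. Hence $\|(A-\lambda_*I)\Pi\|\lesssim k^{5-L}$, which gives that bound. For $A'$, adding $I$ shifts all eigenvalues equally and preserves the row sum bound. ∎

## D Dynamics on the Cliques

**Proof of Lemma 6.3** Take $s=1$ and put $q=1-\theta\sigma^2\in[0.6,1]$. By (5),
$$\alpha^+\ge q\alpha+\theta\big(\alpha-\tfrac{\alpha_0}4\big),\qquad\sigma^+\le q\sigma+\theta\big(\alpha+\tfrac{\alpha_0}4\big),\qquad M^+\le qM+\theta\big(\alpha+\tfrac{\alpha_0}4\big).$$
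Since $\alpha\le\sigma\le2$, we get $\sigma^+\le\sigma+\theta(\sigma-\sigma^3+1/16)\le2$. Since $\alpha\ge\alpha_0$ and $\alpha_0\le1/4$, we also get
$$\alpha^+-2\alpha_0\sigma^+\ge q(\alpha-2\alpha_0\sigma)\ge0,\qquad M^+-2\alpha^+\le q(M-2\alpha)\le M_0 .$$
It remains to check that $\alpha^+\ge\alpha_0$. If $\alpha\le1.6\alpha_0$, then $\sigma\le0.8$, and so $\alpha^+\ge\alpha$. Otherwise $\alpha^+\ge0.7\alpha-0.025\alpha_0\ge\alpha_0$. ∎

**Proof of Lemma 6.4(a)** Whenever $\rho^t\le\beta^{-2}$, Lemma 6.2 gives $ht(\lambda_1-\lambda_r)=o(1)$. For such $t$, the matrix $\rho^{-t}(I+hA)^t$ is within $o(1)$ of the identity on the range of $\Pi$. On the orthogonal complement, its norm is at most $\rho^{-t}(1+3hd)^t\le\rho^{-0.9t}$.

Let $t_0$ be the last time with $R_t\le n^{-1/2}$. Since $c_1\le\|g\|_2\le\sqrt n\log n$, we have $n/\log n\lesssim\rho^{t_0}\le\beta^{-2}$. The nonlinear error in Lemma 4.1 is at most $R_{t_0}/n$. Therefore, in the $\ell_2$-norm,
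$$x^{t_0}=\beta\rho^{t_0}\Big(\sum_a\xi_ae_a+o(1)\Big),\qquad\|x^{t_0}\|_2\gtrsim\frac1{n\log n}.$$

Restart Lemma 4.1 at $t_0$, with $R_t'=\rho^{t-t_0}\|x^{t_0}\|_2$. Let $c^2=c_1^2/(4\sqrt r)$, and let $t_1$ be the last time with $R_t'\le c\sqrt k$. Then $\rho^{t_1}\le\beta^{-2}$ and $\rho^{t_1-t_0}\le n^{3/2}$. Up to time $t_1$ we have $hS_i^t\le h\|x^t\|_2^2\le1$.

The vector $x^{t_1}/R'_{t_1}$ is within $2c^2+o(1)$ of $\sum_a\xi_ae_a/\|\xi\|_2$, whose coefficients have absolute value at least $4c^2$. Each clique thus has $s_a\alpha\ge c^3$ and $\sigma\le c\le1/2$ at time $t_1$.

For $t\le t_0$ we have $\|x^t\|_\infty\le n^{-1/2}\rho^{t-t_0}$. For $t_0\le t<t_1$, (1) gives $\|x^{t+1}\|_\infty\le\|x^t\|_\infty+h\sqrt\Delta R_t'$. Summing yields $\|x^t\|_\infty\le n^{-1/2}+\rho^{t-t_1}$ for $t_0\le t\le t_1$. As $n^{-1/2}\le\rho^{(t_0-t_1)/3}$, both bounds are at most $2\rho^{(t-t_1)/3}$. This proves (a) with $\alpha_0=c^3$. ∎

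**Proof of Lemma 6.4(b)** Here $k=n^{1/2-o(1)}$. If $\beta\log n>1/2$, the claim holds at $t_1=0$, because $s_a\alpha\ge\beta c_1/\sqrt k$, $\sigma\le2$ and $M\le\log n$.

Otherwise put $B_t=(1+h\Delta)^t\beta\log n$, and let $t_1$ be the last time with $B_t\le1/2$. Then $\theta t_1=O(\log n)$. By induction, $\|x^t\|_\infty\le B_t$ and $hS_i^t\le1$ for $t\le t_1$.

Let $\varrho_t$ be $s_a/B_t$ times the mean of $x^t$ on $K_a$. By (5),
$$\varrho_{t+1}\ge q_t\varrho_t-6hd\quad\text{for some }q_t\in[1-3hd-\theta B_t^2,\,1].$$
We have $\sum_{t<t_1}\theta B_t^2\le1/8$ and $hdt_1=O(d\log n/k)$, while $\varrho_0\ge c_1/(\sqrt k\log n)$. Hence $\varrho_{t_1}\ge\varrho_0/2$. Since $B_{t_1}\ge0.45$, at time $t_1$ we have $s_a\alpha\ge k^{-2/3}$ and $\sigma\le M\le1/2$. ∎

## E Dynamics outside the Cliques

This section proves Lemma 6.5.

### E.1 The pattern $A'$

By Lemma 6.4, at time $t_1$ all cliques are $(k^{-2/3},\log n)$-trapped and $\|x\|_\infty\le d$. We show that one step preserves both properties.

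We have $|\pi_i|\le6d^4/k\le k^{-2/3}/4$. By Lemma 6.3 the cliques stay trapped, so their entries are at most $\log n+4\le d$ in absolute value. For $j\notin K$, we have $x_j^+=\Psi(x_j)$, where
$$\Psi(u)=u+h(u-u^3)+h\sum_{l\ne j}A'_{jl}\,x_l(1-ux_l).$$
This map is increasing on $[-d,d]$ because $hd^3=o(1)$. The inequality $x_l(1-dx_l)\le1/(4d)$ gives $\Psi(d)\le d$, and likewise $\Psi(-d)\ge-d$. This completes the induction.

### E.2 The pattern $A$

We show by induction that $\|x^t\|_\infty\le6$ for all $t$. This holds up to $t_1$. While it holds, $|\pi_i|=O(d/k)=o(1)$, so Lemma 6.3 keeps the cliques trapped, with entries of absolute value at most $6$. Also $hS_j^t\le1$ for $j\notin K$. Steps 2–4 bound the entries outside $K$ at the next iteration and so close the induction.

*Step 1: the cliques saturate.* Consider a clique, take its sign to be $1$, and put $\omega=\max_i|x_i-\alpha|$ on it. For $t\ge t_1$, (5) gives
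$$\omega^+\le(1-\theta\alpha_0^2)\,\omega+O(\theta d/k),$$
$$|\alpha^+-1|\le(1-\theta\alpha_0)|\alpha-1|+2\theta\omega^2+O(\theta d/k).$$
The second bound uses $\alpha+\theta\alpha(1-\alpha^2)-1=(\alpha-1)(1-\theta\alpha(1+\alpha))$ and $\sigma^2-\alpha^2\le\omega^2$.

Let $t_2=t_1+\lceil1/(h\sqrt{kd})\rceil$, so that $\theta(t_2-t_1)\to\infty$ and $hd(t_2-t_1)\to0$. It follows that
$$x_i^t=s_a+o(1)\qquad(i\in K_a,\ t\ge t_2). \tag{10}$$

*Step 2: the other entries are still small.* Define
$$Y=\sum_{\ell\ge0}\Big(\frac G{4d}\Big)^\ell\Big(\mathbf 1_K+L^{-3}\mathbf 1_U+\frac knv\Big).$$
Then $GY\le4dY$ and $\|Y\|_\infty=O(1)$.

Suppose that $|x^t|\le q_tY$ outside $K$, which holds at $t=0$ with $q_0=n\beta$. Then $|x^t|\le(q_t+\|x^t\|_\infty)Y$ everywhere. Outside $K$ we also have $|Hx^t|\le2L^3\|x^t\|_\infty Y$. By (1), we may take
$$q_{t+1}=(1+4hd)\,q_t+5hd\,\|x^t\|_\infty .$$
Since $1+4hd=\rho^{o(1)}$, Lemma 6.4(a) yields
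$$q_{t_2}\lesssim n\beta^{1-o(1)}+hd\sum_{t\le t_1}\rho^{(t-t_1)/4}+hd(t_2-t_1)=o(1). \tag{11}$$

*Step 3: the other entries follow the majority.* Since $r$ is odd, we may assume by symmetry that $\sum_as_a\ge1$. Put $y=\sum_as_a\mathbf 1_{K_a}$ and define
$$\mu_{t_2}=\frac{\langle v,y\rangle}n\asymp\frac kn,\qquad\mu_{t+1}=\big(1+h\Lambda(1-\mu_t^2)\big)\mu_t .$$
Let $t_3$ be the first time with $\mu_t\ge0.999$. Before $t_3$ we have $\mu_{t+1}-\mu_t\asymp hd\mu_t$, and $hd=o(1)$. So, for $t_2\le t\le t_3$,
$$\mu_t\le1,\qquad hd(t_3-t_2)\lesssim\log n,\qquad\sum_{t_2\le s<t}hd\mu_s\lesssim\mu_t. \tag{12}$$

We compare $x^t$ with a vector $z^t$ and measure the error against a positive vector $Z^t\ge|z^t|$. They are defined by
$$\phi_t(\lambda)=\prod_{s=t_2}^{t-1}(1-h\Lambda\mu_s^2+h\lambda),\qquad z^t=\phi_t(G)y,\qquad Z^t=\phi_t(G)Y .$$
Put $\nu=d^{-1/3}$. By definition $\phi_t(\Lambda)=\mu_t/\mu_{t_2}$. By (12),
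$$\phi_t(0)\asymp1,\qquad1-\phi_t(0)\lesssim\mu_t,\qquad\phi_t(d^{0.6})-\phi_t(0)\lesssim d^{-0.4}\log n\le\nu .$$

Let $\phi$ be a power series with nonnegative coefficients that converges at $\Lambda$, and let $u$ be supported on $U$ with $\|u\|_\infty\le2$. From $G^\ell=\frac{\Lambda^\ell}nvv^\top+E^\ell$ and (4), we have entrywise
$$\phi(G)u=\phi(0)u+\big(\phi(\Lambda)-\phi(0)\big)\frac{\langle v,u\rangle}n\,v+O\big(\phi(d^{0.6})-\phi(0)\big).$$
Apply this to $\phi_t$ with $u=y$, and to $\phi_t(\lambda)/(1-\lambda/(4d))$ with $u=\mathbf 1_K+L^{-3}\mathbf 1_U$. Using $Gv=\Lambda v$, and positivity for the lower bound, we obtain
$$z^t=\phi_t(0)y+\mu_tv+O(\nu),\qquad\mathbf 1_K+L^{-3}\mathbf 1_U+\mu_t\mathbf 1\lesssim Z^t\lesssim\mathbf 1_U+(\mu_t+\nu)\mathbf 1. \tag{13}$$

We claim that $|x^t-z^t|\le q_tZ^t$ outside $K$ for $t_2\le t\le t_3$, with a nondecreasing sequence $q_t=o(1)$. At $t_2$ this is (11). By (10) and (13), we can enlarge $q_{t_2}=o(1)$ so that on $K$ we have $|x_i^t-z_i^t|\le q_{t_2}Z_i^t+O(\mu_t)$.

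Assume the claim at time $t$, with $q_t\le1$. For $j\notin K$,
$$x_j^{t+1}-z_j^{t+1}=\Big[\big((1-h\Lambda\mu_t^2)I+hG\big)(x^t-z^t)\Big]_j+h(Hx^t)_j+h(\Lambda\mu_t^2-S_j^t)\,x_j^t .$$
We bound the three terms using (13) and $Z^{t+1}\ge Z^t/2$.

- Since $j$ has at most one neighbor in $K$, the first term has absolute value at most $q_tZ_j^{t+1}+O(h\mu_t)\le(q_t+O(h))Z_j^{t+1}$.
- The second term is $O(h)$ on $U$ and zero elsewhere, so it is $O(hL^3)Z_j^{t+1}$.
- For the third, $j$ has at most two neighbors in $U$. Its other $(1+o(1))\Lambda$ neighbors have values $\mu_t(1+o(1)+O(q_t))+O(\nu)$. Hence $|S_j^t-\Lambda\mu_t^2|\lesssim d\mu_t(q_t+o(1))+d\nu^2+1$. Also $|x_j^t|\le2Z_j^t$.

We may therefore take
$$q_{t+1}=q_t+Chd\mu_t\,(q_t+o(1))+Ch(d\nu^2+L^3).$$
By (12), this gives $q_{t_3}\lesssim q_{t_2}+o(1)+(\nu^2+L^3/d)\log n=o(1)$, which proves the claim. In particular, $x_j^t=\mu_t+o(1)$ for all $j\notin K$ and $t_2\le t\le t_3$.

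*Step 4: convergence.* Let $\mathcal B$ be the box of vectors that are within $0.01$ of $s_a$ on each $K_a$ and within $0.01$ of $1$ elsewhere. Let $D_A$ be the diagonal matrix of row sums of $A$. On $\mathcal B$, write
$$\nabla^2f=\mathrm{diag}(S)+A+2A\circ(xx^\top-\mathbf 1\mathbf 1^\top).$$
The first term is $\succeq0.98D_A$, and the second is $\succeq-(\|E\|+2L^2+2)I$. In the third term, edges inside a clique or outside $K$ have weight at most $0.05$ in absolute value, so they contribute $\succeq-0.05D_A$. The remaining edges form disjoint stars with at most $3d$ leaves and bounded weights, so they contribute a matrix of norm $O(\sqrt d)$. Thus $\frac d2I\preceq\nabla^2f\preceq5\Delta I$ on $\mathcal B$, and every step within $\mathcal B$ multiplies $\|\nabla f\|_2$ by at most $1-hd/2$.

At time $t_3$, the entries outside $K$ lie in $[1/b,b]$ with $b=1.002$. For any such interval with $b\le1.01$, apply the increasing map (6) at its endpoints. Neighbors outside $K$ push inward, and the at most one neighbor in $K$ contributes at most $3h$. So $b$ grows by at most $4h$ per step.

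Over the next $\lceil20\log n/(hd)\rceil$ steps, $b$ grows by $o(1)$. Together with (10), this keeps the iterate at distance at least $0.005$ from the boundary of $\mathcal B$. During these steps $\|\nabla f\|_2$ falls from at most $n^2$ to at most $n^{-8}$. By induction, all later steps remain in $\mathcal B$ and have total length at most $2n^{-8}/d$.

GD therefore converges to a critical point in the interior of $\mathcal B$, which is a strict local minimum. This point has entries of both signs and $A$ is connected, so its loss is positive. ∎
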